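# Optimal strong approximation of weighted bootstrap and empirical processes in the plane

Claude

*Autonomous unpublished manuscript*

We find the best rate at which a bivariate weighted bootstrap process can be approximated by a Brownian bridge. For uniform observations, and weights with a moment generating function and nonzero skewness, the optimal uniform error has order $n^{-1/2}(\log n)^{3/2}$. The lower bound holds for every density that is positive and Hölder continuous at some point, and it also covers Efron's bootstrap and the ordinary empirical process. The same argument shows that $(\log n)^{3/2}$ is the exact order in the Komlós–Major–Tusnády problem of approximation by a Kiefer process. For uniform observations in dimension $d\ge3$, we place the exponent of the logarithm between $d-3/2$ and $d-1/2$. This disproves the conjectured exponent $(d+1)/2$ when $d\ge5$. For uniform observations we also show that a bridge which is independent of the data has mean square error of strictly larger order.

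**Keywords:** Weighted bootstrap, strong approximation, Brownian bridge, Kiefer process, lower bound.

**Mathematics Subject Classification:** 60F17; 62G09; 62G30

## 1 Introduction

Let $X_1,\dots,X_n$ be iid random vectors in $\mathbb R^d$ with distribution function $F$, and let $\delta_1,\dots,\delta_n$ be iid weights with average $\bar\delta$. The empirical process and its weighted bootstrap version are

$$\alpha_n(x)=n^{-1/2}\sum_{i=1}^n\big(I\{X_i\le x\}-F(x)\big),\qquad \beta_n(x)=n^{-1/2}\sum_{i=1}^n(\delta_i-\bar\delta)I\{X_i\le x\}.\tag{1}$$

Their common limit is the Brownian bridge $B_F$, the centred Gaussian process with covariance $F(x\wedge y)-F(x)F(y)$. A strong approximation constructs one of these processes and $B_F$ on the same probability space so that they are uniformly close.

For $d=1$, the rate $n^{-1/2}\log n$ was obtained for $\alpha_n$ by Komlós, Major and Tusnády (1975), and for $\beta_n$ by Horváth, Kokoszka and Steinebach (2000). Mojirsheibani and Pouliot (2017) base their bootstrap limit theorems for two-sample $L_p$ density statistics on the latter result. Their Remark B points to two limitations of this tool. The multivariate version, due to Burke (2010), has the slow rate $n^{-1/(2(2d-1))}\log n$. Also, the bridge depends on the data, so the conclusions are unconditional. It is natural to ask how much of each limitation is unavoidable.

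To our knowledge, the optimal rate has not been determined for any $d\ge2$, even for $\alpha_n$. For the uniform distribution on the square, Tusnády (1977) obtained $n^{-1/2}\log^2n$. Komlós et al. (1975) had obtained the corresponding bound $\log^2 n$ for approximation by a Kiefer process; see Castelle and Laurent-Bonvalot (1998) for full proofs. The closest earlier work is that of Castelle (2004). She lowered both exponents to $3/2$ and conjectured that $(d+1)/2$ is the optimal exponent in dimension $d$. The known lower bounds for the exponent are $1$, inherited from the line, and $(d-1)/2$, due to Beck (1985). For $d\ge3$, the classical constructions lose a power of $n$ (Massart (1989), Rio (1994)). Cattaneo, Masini and Underwood (2026) give recent couplings for general random vectors.

The main purpose of this paper is to prove that the exponent $3/2$ cannot be improved in the plane. This holds for the empirical process, for the Kiefer approximation, and for the bootstrap with skewed weights. We also give a construction that attains this exponent for product distributions and all weights having a moment generating function. Two further results concern higher dimensions and conditional approximations.

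## 2 Main results

### 2.1 *Background*

Throughout, $d\ge2$, $n$ is large and $L=\log n$. Positive constants $c,C$ may depend on $d$, $F$ and the law of the weights. We write $\|\cdot\|_\infty$ and $\|\cdot\|_2$ for norms of functions, $|\cdot|$ for the Euclidean norm, and $\|\xi\|_{(q)}=(E|\xi|^q)^{1/q}$. A *coupling* is any joint construction with the prescribed marginal laws. Efron's bootstrap process $\beta_n^*$ is obtained by using multinomial resampling counts as the weights in (1).

**Condition $(\mathcal M)$**
The weights in $\beta_n$ are iid and independent of the data. They have mean 0, variance 1, and a finite moment generating function near the origin.

**Condition $(\mathcal F)$**
Near some point $x_0$, the first two coordinates of $X_1$ have a density $f$ with $f(x_0)>0$ and $|f(x)-f(x_0)|\le C|x-x_0|^b$ for some $b\in(0,1]$.

Condition $(\mathcal M)$ is assumed whenever $\beta_n$ appears. Centring the weights is no restriction, since it leaves $\beta_n$ unchanged. When treating $\alpha_n$ we put $\delta_i\equiv1$. With $S(x)=\sum_i\delta_i(I\{X_i\le x\}-F(x))$, we have in the two cases

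$$\sqrt n\,\alpha_n=S,\qquad \sqrt n\,\beta_n=S-\sqrt n\,\bar\delta\,\alpha_n.\tag{2}$$

The usual exponential bounds for the independent factors $\sqrt n\bar\delta$ and $\|\alpha_n\|_\infty$ show that their product has $(q)$-norm at most $Cq$ for $2\le q\le L$.

**Lemma 1** *[Komlós et al. (1975); Horváth et al. (2000).] In dimension one, for $\eta_n=\alpha_n$ or $\beta_n$, there is a coupling such that $P\{\sqrt n\|\eta_n-B_F\|_\infty>CL+z\}\le Ce^{-cz}$ for all $z\ge0$.*

We also use Talagrand's inequality (see Massart (2000)) in the following form. If $\zeta_i$ are independent random vectors with $|\zeta_i|\le K$, then for $q\ge2$

$$\Big\|\sum_i(\zeta_i-E\zeta_i)\Big\|_{(q)}\le C\Big[\Big(\sum_iE|\zeta_i|^2\Big)^{1/2}+\Big(q\sup_{|v|=1}\sum_iE\langle v,\zeta_i\rangle^2\Big)^{1/2}+qK\Big],\tag{3}$$

where $C$ is absolute.

### 2.2 *The exact rate in the plane*

**Theorem 1** *Suppose that $(\mathcal F)$ holds. Let $\eta_n$ be $\alpha_n$, or $\beta_n^*$, or $\beta_n$ with $E\delta_1^3\ne0$. There is $c>0$ such that, for every sequence of couplings,*

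$$P\big\{\|\eta_n-B_F\|_\infty\ge c\,n^{-1/2}(\log n)^{3/2}\big\}\to1 .$$

**Theorem 2** *Suppose that $F$ is the product of its marginals, and let $\eta_n$ be $\alpha_n$ or $\beta_n$. There is a coupling such that, for all $z>0$,*

$$P\big\{\|\eta_n-B_F\|_\infty>Ce^{z}n^{-1/2}(\log n)^{d-1/2}\big\}\le n^{-z},$$

*and*

$$\sup_xE\big(\eta_n(x)-B_F(x)\big)^2\le Cn^{-1}(\log n)^{2d-2}.$$

For $d=2$ the rates in the two theorems agree. The case $d=2$, $\eta_n=\alpha_n$ of the uniform rate in Theorem 2 is due to Castelle (2004), as is the rate in part (i) of the next result. Our proofs do not use her work.

**Corollary 1** *Let $s_1,s_2,\dots$ be iid uniform on $[0,1]$. Let $K$ be a Kiefer process, that is, a centred Gaussian process with covariance $(s\wedge s'-ss')(t\wedge t')$. Put*

$$\Delta_n=\max_{m\le n}\ \sup_{0\le s\le1}\Big|\sum_{i\le m}\big(I\{s_i\le s\}-s\big)-K(s,m)\Big|.$$

*(i) There is a coupling with $\Delta_n=O((\log n)^{3/2})$ almost surely.*

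*(ii) There is $c>0$ such that $P\{\Delta_n\ge c(\log n)^{3/2}\}\to1$ for every coupling.*

### 2.3 *Higher dimensions and conditional approximations*

**Theorem 3** *Let $F$ be uniform on $[0,1]^d$, and let $\eta_n$ be $\alpha_n$, $\beta_n$ or $\beta_n^*$. There is $c>0$ such that, for every sequence of couplings,*

$$P\big\{\|\eta_n-B_F\|_2\ge c\,n^{-1/2}(\log n)^{d-3/2}\big\}\to1 .$$

Since $d-3/2>(d+1)/2$ when $d\ge5$, Castelle's conjecture fails in those dimensions, although it is true in the plane.

To approximate the conditional law of $\beta_n$ given the data, one needs a bridge that is independent of the data. Comparison of the next theorem with Theorem 2 shows that this costs at least a factor of order $\log n$ in mean square error.

**Theorem 4** *Let $F$ be uniform on $[0,1]^d$. Every coupling in which $B_F$ is independent of $X_1,\dots,X_n$ satisfies*

$$E\|\beta_n-B_F\|_2^2\ge c\,n^{-1}(\log n)^{2d-1}.$$

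*For $N(0,1)$ weights, some such coupling attains this order.*

## 3 Examples

Take $F$ uniform on the square. Centred Exp(1) weights have third moment 2, and centred Poisson(1) weights have third moment 1. For both, the optimal uniform rate is exactly $n^{-1/2}(\log n)^{3/2}$, so the rate in Lemma 1 does not extend to the plane. Efron's bootstrap obeys the same lower bound, and $N(0,1)$ weights obey the same upper bound.

Next let $F$ be a product distribution, and consider a smooth, compactly supported kernel. By Theorem 2 and integration by parts, the centred weighted bootstrap density estimator is uniformly within $O_p((\log n)^{d-1/2}/(nh^d))$ of its Gaussian counterpart. One coupling serves all bandwidths $h$.

**Remark A**

We do not determine the exact rate in the plane for weights with zero skewness. For $d\ge3$, a factor $\log n$ separates our upper and lower bounds in the supremum norm. The upper bound is proved only for product distributions, and not for $\beta_n^*$.

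**Remark B**

Testing an error function against dyadic functions and positive measures is an idea from discrepancy theory (Roth (1954), Halász (1981)), which Beck (1985) brought to strong approximation. In the proof of Theorem 1, the usual Riesz product is replaced by a measure built from contingency tables with prescribed margins. The proof of Theorem 2 couples Brownian noises, in the spirit of Eldan, Mikulincer and Zhai (2020). Theorem 3 is a covering argument of the kind used in rate-distortion theory. The lower bound in Theorem 4 compares covariances, as in Gelbrich (1990).

### PROOF OF THEOREM 1

Let $\delta$ have a moment generating function near zero, with $E\delta^2=1$ and $E\delta^3\neq0$. Its mean is arbitrary. For large $N$ and $0\le t\le1$, let $Y_t$ be the sum of two independent random measures on $[0,1]^2$:

- a centred compound Poisson measure with intensity $tN$ and jumps distributed as $\delta$;
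- a white noise with variance $(1-t)N$ per unit area.

We identify $Y_t$ with the function $x\mapsto Y_t([0,x])$. The two-parameter Doob inequality gives $E\|Y_t\|_\infty^2\le16N$.

**Lemma 2** *There is a functional $\Psi$, depending on finitely many integrals of its argument, such that $\Psi(0)=0$, $|\Psi(Y)-\Psi(Y')|\le\|Y-Y'\|_\infty$, and*

$$E\Psi(Y_1)-E\Psi(Y_0)\ge c(\log N)^{3/2}.$$

*Proof.* Changing signs if necessary, assume $E\delta^3>0$. Choose the integer $T$ so that $w=4^T\in[\log N,4\log N)$, and put

$$m=\Big\lfloor\frac{\log N}{400\log w}\Big\rfloor,\qquad\gamma=2^{-8}(Tm)^{-1/2}.$$

Then $Tm\asymp\log N$, $m\le w$ and $\gamma T^2\to0$. A *cell of type $(i,j)$* is a rectangle of the regular grid with sides $w^{-100i}$ and $w^{-100j}$. Sums over cells run over $0\le i,j<m$. For these cells, $s_Q:=(N|Q|)^{1/2}\ge N^{1/4}$.

Let $\nu,\nu'$ be nonatomic signed measures on $[0,1]$, each of mass zero and total variation at most 2. Define

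$$g(u)=\nu([u_1,1])\,\nu'([u_2,1]),\qquad Y(g)=\int Y\,d(\nu\otimes\nu').$$

We call $g$ the *test function* of $\nu\otimes\nu'$. It satisfies $|g|\le1$ and $|Y(g)|\le4\|Y\|_\infty$, and it vanishes outside any rectangle carrying $\nu\otimes\nu'$. Moreover, $Y_t(g)=\int g\,dY_t$ has variance $\sigma_g^2=N\int g^2$.

*Step 1: a family of probability measures.* We construct probability measures $\mu_{ij}$, $0\le i,j\le m$, with positive densities that are constant on cells of type $(i,j)$. Both $\mu_{i+1,j}$ and $\mu_{i,j+1}$ will agree with $\mu_{ij}$ on the mass of each such cell. Let $\mu_{i0}$ and $\mu_{0j}$ be Lebesgue measure.

Let $Q=I_0\times J_0$ have type $(i,j)$, and write $\mu(Q)=\mu_{ij}(Q)$. On $Q$ we have

$$\mu_{i+1,j}=\mu(Q)\,p\otimes\lambda',\qquad\mu_{i,j+1}=\mu(Q)\,\lambda\otimes q,$$

where $\lambda,\lambda'$ are the uniform laws on $I_0,J_0$, and $p,q$ are probability measures.

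Consider the 4-adic subintervals $I$ of $I_0$ at depths $0,\dots,T-1$. Call $I$ *balanced* if each of its quarters has $p$-mass at least $p(I)/8$. In that case put

$$\nu_I=p(\,\cdot\mid\text{right half of }I)-p(\,\cdot\mid\text{left half of }I).$$

Define balanced $J\subset J_0$ and $\nu_J$ in the same way from $q$. Given signs $\varepsilon_{IJ}=\pm1$, set

$$\mu_{i+1,j+1}=\mu(Q)\Big[p\otimes q+\gamma\sum_{I,J}\varepsilon_{IJ}\,p(I)q(J)\,\nu_I\otimes\nu_J\Big]\quad\text{on }Q.\tag{4}$$

Here and below, $\sum_{I,J}$ runs over balanced pairs.

The functions $p(I)\,d\nu_I/dp$ are supported on $I$, bounded by 4, and orthogonal in $L_2(p)$. Hence the bracket in (4) has a density with respect to $p\otimes q$ that lies within $16\gamma T^2$ of 1. Its chi-square divergence from $p\otimes q$ is at most $256\gamma^2T^2$, and its margins are $p$ and $q$. This completes the induction.

The objects $\mu(Q),p,q$ depend only on the signs used in cells strictly containing $Q$. We call this list of signs the *history* $\omega$ of $Q$. It has at most $m^2w^2\le w^4$ entries.

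Let $g_Q$ and $g_{IJ}$ be the test functions of $(p-\lambda)\otimes(q-\lambda')$ and $\nu_I\otimes\nu_J$. The mixed differences $\mu_{i+1,j+1}-\mu_{i+1,j}-\mu_{i,j+1}+\mu_{ij}$ sum to $\mu_{mm}-\mu_{00}$. Thus, for all choices of signs and all bounded $V$,

$$\Big|\sum_Q\mu(Q)\Big[V(g_Q)+\gamma\sum_{I,J}\varepsilon_{IJ}\,p(I)q(J)V(g_{IJ})\Big]\Big|\le2\|V\|_\infty.\tag{5}$$

Also, $g_{IJ}\ge0$, and $g_{IJ}\ge1/64$ on the product of the middle halves of $I$ and $J$. Writing $\sigma_{IJ}=\sigma_{g_{IJ}}$, we obtain

$$cs_Q/w\le\sigma_{IJ}\le s_Q,\qquad c\le\kappa_{IJ}:=\int g_{IJ}^3\Big/\int g_{IJ}^2\le1.\tag{6}$$

*Step 2: most intervals are balanced.* Let $\mathcal E_{ij}=\mathrm{KL}(\mu_{ij}\,|\,\mu_{00})$ be the relative entropy. By the chain rule, the mixed difference of $\mathcal E$ at $(i,j)$ is the $\mu(Q)$-weighted average of the relative entropy of the bracket in (4) with respect to $p\otimes q$. It is therefore at most $256\gamma^2T^2$. Summing over the second index gives

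$$\sum_{Q\text{ of type }(i,j)}\mu(Q)\,\mathrm{KL}(p\,|\,\lambda)=\mathcal E_{i+1,j}-\mathcal E_{ij}\le256\gamma^2T^2m=T/256.$$

The chain rule along the 4-adic tree and Pinsker's inequality give

$$\mathrm{KL}(p\,|\,\lambda)\ge\frac1{32}\sum_{I\text{ unbalanced}}p(I).$$

The total $p$-mass of all the intervals is $T$, and on average the unbalanced ones account for at most $T/8$. The same holds for $q$. Hence, for every type and every choice of signs,

$$\sum_{Q\text{ of type }(i,j)}\mu(Q)\sum_{I,J}p(I)q(J)\ge T^2/2.\tag{7}$$

*Step 3: the functional.* Given a bounded function $Y$, draw the signs successively, in order of increasing $i+j$. Given the earlier signs, let $\varepsilon_{IJ}$ have mean $-\frac12\cos z_{IJ}$, where $z_{IJ}=Y(g_{IJ})/\sigma_{IJ}$. The probability that $Q$ has history $\omega$ is

$$H_\omega(Y)=\prod_g\frac12\Big(1-\frac{\varepsilon_g}2\cos\frac{Y(g)}{\sigma_g}\Big).$$

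The product runs over the entries of $\omega$, whose test functions $g$ are determined by $\omega$. Thus $4^{-w^4}\le H_\omega\le1$, and

$$\sum_{Q\text{ of type }(i,j)}\ \sum_\omega\mu(Q)H_\omega(Y)=1.\tag{8}$$

A cell strictly containing $Q$ has area at least $w^{100}|Q|$. By (6), each $g$ in the product has $\sigma_g\ge cw^{49}s_Q$. Each factor is at least $1/4$, and its derivatives with respect to $Y(g)/\sigma_g$ are at most $1/4$ in absolute value. In particular,

$$|\log H_\omega(Y)-\log H_\omega(Y')|\le\frac{C}{w^{49}s_Q}\sum_g|Y(g)-Y'(g)|.\tag{9}$$

Now define

$$A_\omega(Y)=Y(g_Q)-\frac\gamma2\sum_{I,J}p(I)q(J)\,\sigma_{IJ}\sin z_{IJ},\qquad
\Phi(Y)=\sum_Q\sum_\omega\mu(Q)H_\omega(Y)A_\omega(Y).$$

Let $\mathcal C$ be the convex set on which $|Y(g_Q)|\le w^4s_Q$ for all $Q$ and $\omega$. On this set, $|A_\omega|\le2w^4s_Q$.

Differentiate $\Phi$ in a direction $V$. The terms in which $A_\omega$ is differentiated add up to the expectation, over the signs, of the sum in (5). They contribute at most $2\|V\|_\infty$. By (8) and (9), the other terms contribute at most $Cm^2w^{-41}\|V\|_\infty$ on $\mathcal C$. Hence $\Phi$ is 3-Lipschitz on $\mathcal C$.

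If $|g|\le1$ and $g$ vanishes outside $Q$, Bernstein's inequality gives

$$P\Big\{\Big|\int g\,dY_t\Big|>w^4s_Q\Big\}\le2e^{-cw^8}.\tag{10}$$

There are at most $m^2N2^{w^4}$ pairs $(Q,\omega)$, so $P\{Y_t\notin\mathcal C\}=O(N^{-10})$.

The functional $\Phi$ and the set $\mathcal C$ involve only finitely many coordinates $Y(g)$. Give this coordinate space the quotient norm induced by $\|\cdot\|_\infty$, and extend $\Phi|_{\mathcal C}$ to a 3-Lipschitz function $3\Psi$. We have $\Psi(0)=0$ and $|\Phi(Y)|\le5m^2\|Y\|_\infty$. The Cauchy–Schwarz inequality then gives $E|\Phi(Y_t)-3\Psi(Y_t)|=o(1)$. It therefore suffices to bound $E\Phi(Y_1)-E\Phi(Y_0)$ from below.

*Step 4: the difference of the means.* Fix $(Q,\omega)$ and omit the subscript $\omega$. Let $\partial_u$ denote differentiation in the direction $\chi_u=I\{u\le\cdot\}$, and note that $\chi_u(g)=g(u)$. The generators of the Poisson and Gaussian parts give

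$$\begin{aligned}\frac d{dt}E(HA)(Y_t)&=N\int E\Big[(HA)(Y_t+\delta\chi_u)-\big(1+\delta\partial_u+\tfrac12\delta^2\partial_u^2\big)(HA)(Y_t)\Big]du\\&=\frac N6\int E\big[\delta^3\,\partial_u^3(HA)(Y_t+\theta\delta\chi_u)\big]\,du.\end{aligned}\tag{11}$$

Here $\theta$ has density $3(1-\theta)^2$ on $[0,1]$, and $\theta,\delta,Y_t$ are independent.

Put $a(u)=\sum_g|g(u)|/\sigma_g$, summed over the history. Then

$$|\partial_u^rH|\le Ha(u)^r,\qquad a(u)\le Cw^{-45}/s_Q,\qquad N\int a^2\le w^8.$$

The derivatives of $A$ vanish for $u\notin Q$, and $|\partial_uA|\le2$, $|\partial_u^2A|\le Cw/s_Q$. Expand $\partial_u^3(HA)$ by Leibniz's rule and integrate against $N\,du$. The terms with three, two and one derivatives on $H$ are bounded, respectively, by

$$CHw^{-37}|A|/s_Q,\qquad CHw^{-90},\qquad CHw^{-44}.$$

The remaining term is

$$NH\int\partial_u^3A\,du=\frac\gamma2H\sum_{I,J}p(I)q(J)\,\kappa_{IJ}\cos z_{IJ}.$$

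The shift $\theta\delta\chi_u$ in (11) changes $\log H$ by at most $|\delta|N^{-1/4}$, each $z_{IJ}$ by at most $Cw|\delta|N^{-1/4}$, and $A$ by at most $2|\delta|$. Also, since $H\ge4^{-w^4}$, the exceptional event in (10) contributes only $O(w^{-100})EH$. Using the exponential moment of $\delta$, we conclude that

$$\frac d{dt}E(HA)(Y_t)=\frac{\gamma E\delta^3}{12}\sum_{I,J}p(I)q(J)\,\kappa_{IJ}\,E[H\cos z_{IJ}]+O(w^{-30})EH,\tag{12}$$

where $H$ and $z_{IJ}$ are evaluated at $Y_t$.

Obtain $Y_t'$ by replacing the restriction of the random measure $Y_t$ to $Q$ by an independent copy. Then $Y_t'$ has the law of $Y_t$ and is independent of $z_{IJ}$. By (9) and (10), $H(Y_t')/H(Y_t)=1+O(w^{-41})$ outside an event of probability at most $Cw^4e^{-cw^8}$. Furthermore, $E\cos z_{IJ}\ge1-Ez_{IJ}^2/2=1/2$. Therefore

$$E[H\cos z_{IJ}]\ge\tfrac13EH.$$

Multiply (12) by $\mu(Q)$, sum over $(Q,\omega)$, and apply (7) and (8). This yields

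$$\frac d{dt}E\Phi(Y_t)\ge c\gamma T^2m^2-Cm^2w^{-30}\ge c(\log N)^{3/2}.$$

Integration over $t$ proves the lemma. □

We return to the theorem. By passing to a marginal, we may take $d=2$. Put $N=n^{b/10}$ and define $h$ by $nf(x_0)h^2=N$. Place a $\lceil N\rceil\times\lceil N\rceil$ array of squares of side $h$ at $x_0$. Their union $R$ has side $r\asymp N^{3/2}n^{-1/2}$ and contains $O(N^3)$ observations on average.

For a square with lower corner $a$, let $V^a(x)$ be the increment of $V$ over the rectangle $(a,a+hx]$. Let $\bar\Psi(V)$ be the average of $\Psi(V^a)$ over the squares. This functional is 4-Lipschitz in the supremum norm.

By Le Cam's Poisson approximation and $(\mathcal F)$, the observations in $R$ are within total variation distance $O(N^6/n+N^3r^b)=o(1)$ of a Poisson process with intensity $nf(x_0)$. The three processes are handled as follows.

- For $\alpha_n$, take $\delta=1$. The centring term in each square differs from $Nx_1x_2$ by $O(Nr^b)$.
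- For $\beta_n$, take $\delta=\delta_1$. The term involving $\bar\delta$ contributes $O_p(N^3n^{-1/2})$.
- For $\beta_n^*$, take $\delta+1$ to be Poisson(1). The resampling counts of the points in $R$ are within total variation distance $O_p(N^6/n)$ of independent Poisson(1) variables.

In each case the local processes of $\sqrt n\eta_n$ can be replaced, with error $o_p(1)$, by independent copies of $Y_1$. There are at least $N^2$ copies, and $\operatorname{Var}\Psi(Y_1)\le16N$. Hence

$$\bar\Psi(\sqrt n\,\eta_n)=E\Psi(Y_1)+o_p(1).$$

On the Gaussian side, write $B_F=W_F-F\cdot W_F(\mathbb R^2)$, where $W_F$ is white noise with variance measure $F$. On $R$ we may write $dW_F=\sqrt f\,dW$. Drop the second term and replace $f$ by $f(x_0)$. This changes each local process of $\sqrt nB_F$ by $O(Nn^{-1/2}+N^{1/2}r^b)=o(1)$ in expected supremum norm. Thus

$$\bar\Psi(\sqrt n\,B_F)=E\Psi(Y_0)+o_p(1).$$

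The last two displays concern only the marginal laws. For any coupling, Lemma 2 now gives $4\sqrt n\|\eta_n-B_F\|_\infty\ge c(\log N)^{3/2}-o_p(1)$. □

### PROOF OF THEOREM 2

We begin with a way of coupling two Gaussian vectors.

**Lemma 3** *Let $\Gamma$ and $V$ be covariance matrices with $V\ge vI$, $v>0$. Suppose that $M+M^T=2(\Gamma-V)$. There is a matrix $R$, depending measurably on $(\Gamma,M)$, such that $RVR^T=\Gamma$ and*

$$|V^{1/2}(R-I)^Tg|\le v^{-1/2}|M^Tg|\quad\text{for every vector }g.$$

*Proof.* For $0\le u<1$ put $\Sigma_u=V+u(\Gamma-V)\ge(1-u)vI$. Solve $R_u'=\frac12M\Sigma_u^{-1}R_u$ with $R_0=I$. Both $R_uVR_u^T$ and $\Sigma_u$ solve the linear equation $D'=\frac12M\Sigma_u^{-1}D+\frac12D\Sigma_u^{-1}M^T$ with $D_0=V$, so they are equal. Consequently,

$$|V^{1/2}(R_u')^Tg|^2=\tfrac14g^TM\Sigma_u^{-1}M^Tg\le\frac{|M^Tg|^2}{4(1-u)v}.$$

Take square roots, integrate, and let $R=\lim_{u\uparrow1}R_u$. □

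By quantile transformations we may assume that $F$ is uniform. Put $k=d-1$, and write $X_i=(s_i,y_i)$ and $x=(x_1,x')$. Define

$$f_x(s,y)=(I\{s\le x_1\}-x_1)\,I\{y\le x'\},\qquad S^+(x)=\sum_i\delta_if_x(X_i).$$

**Lemma 4** *Let the $s_i$ be uniform on $[0,1]$, and let the average of the laws of the $y_i$ be uniform on $[0,1]^k$. Let the $\delta_i$ satisfy $(\mathcal M)$ or be identically 1, and let all these variables be independent. One can construct a white noise $W$ on $[0,1]^d$, independent of $(y_i,\delta_i)_{i\le n}$, such that for every $x$*

$$\|S^+(x)-\sqrt nW(f_x)\|_{(2)}\le CL^k,\qquad\|S^+(x)-\sqrt nW(f_x)\|_{(L)}\le CL^{k+1/2}.$$

*Proof.* Expectations involving a generic observation $(\delta,s,y)$ refer to the average law.

*Step 1: truncation.* In the variable $y$ we use the orthonormal tensor Haar basis. In one dimension the constant has level 0, and functions supported on intervals of length $2^{1-j}$ have level $j\ge1$. The level of a product is the sum of the levels of its factors. Let $\chi_j$ be the component of $I\{\cdot\le x'\}$ at level $j$. Counting the possible shapes gives

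$$\sum_{h\text{ of level }j}h(y)^2\le2^j(j+1)^{k-1},\qquad|\chi_j|\le(j+1)^{k-1},\qquad\|\chi_j\|_2^2\le C2^{-j}(j+1)^{k-1}.\tag{13}$$

For $a=(l,h)$ with $l\ge1$, put

$$e_a=\sqrt2\cos(\pi ls)h(y),\qquad\tilde e_a=\sqrt2\sin(\pi ls)h(y),\qquad f_a=\langle f_x,e_a\rangle.$$

Say that $a$ is in *block* $(p,j)$ if $2^p\le l<2^{p+1}$ and $h$ has level $j$. Choose $J$ with $2^J\le n/L^k<2^{J+1}$. Keep only the blocks whose *depth* $q=J-p-j$ is nonnegative.

Large weights are damped in the finest blocks. Let $r=\max(1,\lceil|\delta|/C_0\rceil)$, with $C_0$ so large that $E8^r<\infty$. For an index $a$ of depth $q$ put

$$\delta^{(a)}=\delta\min\{1,(q+1)/r\},\qquad v_a=E(\delta^{(a)})^2.$$

Then $|\delta^{(a)}|\le\min\{|\delta|,C_0(q+1)\}$ and $v_a\ge E(\delta/r)^2>0$. Let $\xi=\delta f_x-\sum_af_a\delta^{(a)}e_a$ be the discarded part of one observation. We show in the Appendix that

$$nE\xi^2\le CL^{2k},\qquad\Big\|\sum_i\xi_i\Big\|_{(L)}\le CL^{k+1/2}.\tag{14}$$

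The $\xi_i$ are independent and centred, so the first bound controls the $(2)$-norm of their sum.

We will couple the vector $U_a=\sum_i\delta_i^{(a)}e_a(X_i)$ with independent variables $Z_a\sim N(0,nv_a)$. We then set $W(e_a)=Z_a/\sqrt{nv_a}$ and complete $W$ independently. Since $(1-\sqrt{v_a})^2\le E(\delta-\delta^{(a)})^2$, the Gaussian variable $\sqrt nW(f_x)-\sum_af_aZ_a$ has variance at most $nE\xi^2$. It remains to control $\sum_af_a(U_a-Z_a)$.

*Step 2: moving the observations.* Let $s_i(t)=s_i(0)+\sqrt2\,b_i(t)$ modulo 2, where the $s_i(0)$ are uniform and the $b_i$ are independent Brownian motions. Keep $y_i$ and $\delta_i$ fixed. Define $U_a(t)$ using the points $X_i(t)=(s_i(t),y_i)$. Itô's formula gives

$$dU_a=-\pi^2l^2U_a\,dt+\sqrt{2n}\,\pi l\,dN_a,$$

where $N$ is a continuous martingale with covariation $\Gamma(t)\,dt$,

$$\Gamma_{ab}(t)=n^{-1}\sum_i\delta_i^{(a)}\delta_i^{(b)}(\tilde e_a\tilde e_b)(X_i(t)).$$

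The law of $\Gamma(t)$ does not depend on $t$, and its mean is $V=\operatorname{diag}(v_a)$.

We run this process until time $L$. When the remaining time is $t$, put

$$\tau=\min\{J,\max(0,\lceil\log_4(1/t)\rceil)\},\qquad\vartheta=e^{-t}2^\tau.$$

Then $\int_0^L\vartheta^2dt\le CL$. Give block $(p,j)$ the *rank* $\Lambda=p+j+|p-\tau|$. Let $\theta_{ab}$ be 2, 1 or 0 according as the rank of $a$ is greater than, equal to, or less than that of $b$. Apply Lemma 3 at each time, with $M_{ab}=\theta_{ab}(\Gamma-V)_{ab}$.

Let $\Gamma^+$ denote the pseudoinverse and let $\tilde b$ be an independent standard Brownian motion. Set

$$dB=VR^T\Gamma^+\,dN+(V-VR^T\Gamma^+RV)^{1/2}\,d\tilde b.$$

Then $dN=R\,dB$. By Lévy's characterization, $B$ is a Brownian motion with covariance $V$, independent of the initial variables. Starting from an independent stationary value, solve

$$dZ_a=-\pi^2l^2Z_a\,dt+\sqrt{2n}\,\pi l\,dB_a.$$

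Take $Z=Z(L)$, and take $s_i=\operatorname{dist}(s_i(L),2\mathbb Z)$ as the observations. These variables have the required laws, and $Z$ is independent of $(y_i,\delta_i)_{i\le n}$.

Put $g_a(t)=\pi lf_ae^{-\pi^2l^2t}$. The initial values are damped by a factor of at most $n^{-\pi^2}$, so their contribution has $(L)$-norm $o(1)$. Apart from this contribution,

$$\sum_af_a(U_a-Z_a)=\sqrt{2n}\int_0^Lg(L-t)^T(R-I)\,dB(t).\tag{15}$$

*Step 3: the quadratic variation.* At remaining time $t$, we have $M^Tg=n^{-1}\sum_i(\zeta_i-E\zeta_i)$, where the independent vectors $\zeta_i$ have the generic form

$$\zeta_b=\delta^{(b)}\tilde e_b\sum_a\theta_{ab}\,g_a\,\delta^{(a)}\tilde e_a.$$

We show in the Appendix that

$$E|\zeta|^2\le C\vartheta^2L^{2k-1},\qquad|\zeta|^2\le C\vartheta^2nL^{2k-3},\qquad\sup_{|v|=1}E\langle v,\zeta\rangle^2\le C\vartheta^2L^{2k-2}.\tag{16}$$

By (3), $\|M^Tg\|_{(L)}\le C\vartheta n^{-1/2}L^{k-1/2}$. Lemma 3 and Minkowski's inequality now show that the quadratic variation of (15) has $(L/2)$-norm at most

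$$CL^{2k-1}\int_0^L\vartheta^2dt\le CL^{2k}.$$

For continuous martingales, the Burkholder–Davis–Gundy constant at order $q$ is $O(\sqrt q)$. Taking $q=2$ and $q=L$ proves the lemma. □

To finish the proof of the theorem, write $S(x)=S^+(x)+x_1S'(x')$, where $S'$ is the corresponding $k$-dimensional process formed from $(y_i,\delta_i)$. Couple $S'$ with $\sqrt nB'$, where $B'$ is a $k$-dimensional bridge. For $k=1$ use Lemma 1 and (2), and for $k>1$ use induction.

Generate $B'$ conditionally independently of everything else, given $(y_i,\delta_i)_{i\le n}$. It is then independent of $W$. Therefore $B_F(x)=W(f_x)+x_1B'(x')$ is a Brownian bridge, and $S(x)-\sqrt nB_F(x)$ satisfies both bounds in Lemma 4.

Taking a maximum over the $(n+1)^d$ points of the grid of mesh $1/n$ multiplies the $(L)$-norm bound by a constant. The oscillation of $S$ in a grid cell is at most $(d/n)\sum_i|\delta_i|$ plus the sums of $|\delta_i|$ over $d$ slabs of width $1/n$. Each of these terms has a bounded exponential moment, so the maximal oscillation has $(L)$-norm $O(L)$. For $\sqrt nB_F$ it has $(L)$-norm $O(\sqrt L)$.

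Thus $\|S-\sqrt nB_F\|_\infty$ has $(L)$-norm at most $CL^{d-1/2}$. The theorem follows from (2) and Markov's inequality. □

### PROOF OF COROLLARY 1

Take independent $y_i$, uniform on $((i-1)/n,i/n]$, and put $\delta_i=1$. The average law of the $y_i$ is uniform. In Lemma 4, $S^+(s,m/n)$ is the sum appearing in $\Delta_n$, and $\sqrt nW(f_{(s,t/n)})$ is a Kiefer process. The preceding grid argument gives $\|\Delta_n\|_{(L)}\le CL^{3/2}$.

Concatenate independent constructions of lengths $2^{2^j}$. Their error bounds grow geometrically in $j$, so the Borel–Cantelli lemma gives (i).

For (ii), put $V(x)=\sum_iI\{(s_i,y_i)\le x\}-nx_1x_2$. Then

$$\sup_x|V(x)-K(x_1,nx_2)|\le\Delta_n+O_p(\sqrt L).$$

Repeat the last part of the proof of Theorem 1 with $b=1$. Each point falls in $R$ with probability at most $r$, so the error in the Poisson approximation is $O(rN^3)=o(1)$. Also, $K(x_1,nx_2)=\sqrt n\{W(x)-x_1W(1,x_2)\}$ for a Brownian sheet $W$. The second term changes each local process by $O(\sqrt n\,h^{3/2})=o(1)$ in expected supremum norm. The same two limits for $\bar\Psi$ follow. □

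### PROOF OF THEOREM 3

For $a\in\{1,2,\dots\}^d$, now put

$$e_a(u)=\prod_{j=1}^d\sqrt2\sin(2\pi a_ju_j),\qquad\Pi_a=\prod_{j=1}^da_j,\qquad V(e_a)=(-1)^d\int V\,\partial_1\cdots\partial_de_a.$$

Bessel's inequality gives

$$\sum_aV(e_a)^2/\Pi_a^2\le(2\pi)^{2d}\|V\|_2^2.\tag{17}$$

The variables $Z_a=B_F(e_a)$ are iid $N(0,1)$. The set $\mathcal A_H=\{a:\Pi_a\le H\}$ has cardinality $D\asymp H(\log H)^{d-1}$.

Let $H\le n^2$. With probability tending to one,

$$\eta_n(e_a)=n^{-1/2}\sum_ic_ie_a(X_i)\quad\text{for all }a,\qquad\text{with }|c_i|\le n.$$

Round the $c_i$ and the coordinates of the $X_i$ to multiples of $n^{-10}$. This shows that $(\eta_n(e_a))_{a\in\mathcal A_H}$ is within distance 1 of a deterministic set with at most $e^{C_1nL}$ points.

Choose $H\asymp nL^{2-d}$ so that $D\ge2C_1nL$. A ball of radius $\sqrt D/5$ has standard Gaussian measure at most $(\sqrt e/5)^D\le e^{-D}$. With probability tending to one, $Z$ is therefore at distance at least $\sqrt D/5$ from that set, whatever the coupling. By (17),

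$$\|\eta_n-B_F\|_2^2\ge cD/H^2\ge cn^{-1}L^{2d-3}.\qquad\square$$

### PROOF OF THEOREM 4

By (2) we may replace $\beta_n$ by $S/\sqrt n$. Keep the preceding notation, and take $H=n^{1/5}$. Put $U_a=S(e_a)/\sqrt n$ for $a\in\mathcal A_H$. Given the data, $Z$ has covariance $I$, while $U$ has mean zero and covariance $\Gamma_{ab}=n^{-1}\sum_i(e_ae_b)(X_i)$. Define

$$Q_{ab}=\frac{(\Gamma-I)_{ab}}{(\Pi_a\vee\Pi_b)^2},\qquad T=\sum_{a,b}\frac{(\Gamma-I)_{ab}^2}{(\Pi_a\vee\Pi_b)^2}.$$

Let $E^*$ denote expectation given the data. Then $T=E^*[(U-Z)^TQ(U+Z)]$. If $\Gamma\le2I$, the conditional covariance of $U+Z$ is at most $6I$. The Cauchy–Schwarz inequality then gives

$$T^2\le6T\,E^*\sum_a(U_a-Z_a)^2/\Pi_a^2.$$

By Hoeffding's inequality, $\Gamma\le2I$ outside an event of probability at most $2D^2e^{-cn/D^2}$, and always $T\le CD^2$. In view of (17), it suffices to bound $ET$ from below.

For $a\ne b$ we have $\operatorname{Var}(e_ae_b)\ge1$. Grouping the indices by the dyadic size of $\Pi_a$ gives

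$$nET\ge\sum_{a\ne b}(\Pi_a\vee\Pi_b)^{-2}\ge cL^{2d-1}.$$

For the upper bound, use the $d$-dimensional Haar functions of levels $1,\dots,J$, where $2^J\asymp n$. With normal weights, the coefficients $n^{-1/2}\sum_i\delta_ih(X_i)$ are conditionally $N(0,\Gamma)$, where $\Gamma$ is now the empirical Gram matrix of these functions. Apply Lemma 3 with $V=I$ and $M_{ab}=\theta_{ab}(\Gamma-I)_{ab}$, taking the rank to be the level.

This represents the coefficients as $RZ$, with $Z$ standard normal and independent of the data. Complete $Z$ to a bridge using independent variables. By (13), with $d$ in place of $k$, the retained levels contribute a pointwise mean square error of at most

$$\frac4n\sum_{j\le J}2^j(j+1)^{d-1}\sum_{j'\ge j}\|\chi_{j'}\|_2^2\le Cn^{-1}L^{2d-1}.$$

The omitted levels contribute $O(n^{-1}L^{d-1})$. □

## Appendix

We use the notation of Lemma 4. For each coordinate of $y$, take the largest $j\ge1$ such that this coordinate and the corresponding coordinate of $x'$ lie in the same dyadic interval of length $2^{1-j}$. Let $A=A(y)$ be the sum of these $k$ integers. Then

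$$P\{A=j\}\le2^{-j}j^{k-1},\qquad|\chi_j(y)|\le(1+A-j)^{k-1}I\{j\le A\}.\tag{18}$$

The second bound counts the shapes of level $j$ for which both points lie in the same support. Put $D_j=\sum_{j'\ge j}\chi_{j'}$. Summing first over the last coordinate, in which partial sums are bounded by 1, gives $|D_j|\le2(j+1)^{k-1}I\{j\le A\}$.

### PROOF OF (14)

The cosine coefficients of $I\{s\le x_1\}-x_1$ are $\sqrt2\sin(\pi lx_1)/(\pi l)$. Let $t_p(s)$ be the part of this series with $l\ge2^p$, so that $t_p=t_0$ for $p<0$. The standard bounds for tails of $\sum_l l^{-1}\sin l\phi$ give

$$\|t_p\|_2^2\le C\min(1,2^{-p}),\qquad|t_p(s)|\le C\min\{1,2^{-p}/|s-x_1|\}.$$

The damped weights amount to averaging $r$ sharp truncations. Thus

$$\xi=\frac\delta r\sum_{q=0}^{r-1}\sum_{j\ge0}t_{J+1-q-j}(s)\chi_j(y).$$

By Parseval's identity and (13), $E\xi^2\le CE(\delta^22^r)\,2^{-J}L^k$. This is the first bound in (14).

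Summation by parts in $j$ gives

$$\xi=\frac\delta r\Big[D_0\sum_{q=0}^{r-1}t_{J+1-q}+\sum_{j=1}^{J+1}(t_{J+2-r-j}-t_{J+2-j})D_j\Big].$$

Put $A'=\min(A,J+1)$ and $G=A'+r-J-\log_2|s-x_1|$. Since $|\delta|/r\le C_0$,

$$|\xi|\le CL^{k-1}\sum_{-\infty<j\le A'}\min(1,2^{j-A'+G})\le CL^{k-1}(1+G_+).$$

By (18), $E2^{A'}\le CL^k$. Hence

$$P\{G>z\}\le2^{1-J-z}E2^rE2^{A'}\le Cn^{-1}L^{2k}2^{-z}.$$

Take $\kappa=\pm L^{1/2-k}$. On $\{G\le\sqrt L\}$ the variable $\kappa\xi$ is bounded, so

$$nE(e^{\kappa\xi}-1-\kappa\xi)\le C\kappa^2nE\xi^2+nE\big[e^{C(1+G)/\sqrt L};\,G>\sqrt L\big]\le CL.$$

Therefore $E\exp(\kappa\sum_i\xi_i)\le e^{CL}$ for both signs of $\kappa$. This gives the second bound in (14).

### PROOF OF (16)

For a retained block $(p,j)$ of rank $\Lambda$, write $u=p-\tau$ and $\rho=J-\Lambda$. Its depth and level are

$$q=\rho+|u|,\qquad j=\Lambda-\tau-2u_+,$$

and $0\le\Lambda\le2J$. Let $g^{pj}=\sum g_a\tilde e_a$, summed over the block. The definition of $\tau$ gives $e^{-\pi^2l^2t}\le Ce^{-t}4^{-u_+}$. The cosine coefficients above, multiplied by $\pi l$, are bounded. Hence

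$$|g^{pj}|\le C\vartheta2^{-|u|}|\chi_j|,\qquad\|g^{pj}\|_2^2\le C\vartheta^22^{-|u|-\Lambda}L^{k-1}.\tag{19}$$

For $b$ of rank $\Lambda$, write $\zeta_b=\delta^{(b)}\tilde e_bG_\Lambda$. The function $G_\Lambda$ involves only blocks of rank at least $\Lambda$.

At a fixed rank, each depth $q\ge\rho_+$ occurs at most twice. By (13),

$$\sum_{b\text{ of rank }\Lambda}(\delta^{(b)}\tilde e_b)^2\le CL^{k-1}2^{J-\rho_+}\min\{\delta^2,(1+\rho_+)^2\}.\tag{20}$$

*The first bound.* Orthogonality and (19) give $E(G_\Lambda^2\mid\delta)\le C\delta^2\vartheta^22^{-\Lambda}L^{k-1}$. Multiplying by (20) and summing over $\Lambda$ yields $E|\zeta|^2\le C\vartheta^2L^{2k-1}$.

*The second bound.* For fixed $u$, the blocks in $G_\Lambda$ have depth at most $\rho+|u|$. Thus

$$|G_\Lambda|\le C\vartheta L^{k-1}\sum_u2^{-|u|}\sum_{0\le q\le\rho+|u|}(q+1)\le C\vartheta L^{k-1}(1+\rho_+)^22^{-\rho_-}.$$

Together with (20), this gives $|\zeta|^2\le C\vartheta^22^JL^{3k-3}\le C\vartheta^2nL^{2k-3}$.

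*The third bound.* Let $v_\Lambda$ be the part of $v$ of rank $\Lambda$, and put $V_\Lambda=\sum v_b\delta^{(b)}\tilde e_b$, summed over that rank. Then $\langle v,\zeta\rangle=\sum_\Lambda V_\Lambda G_\Lambda$.

For an integer $e$, let $\Omega_{\Lambda,e}=\{A=\Lambda-\tau+e\}$. On this event, (18) and (19) give

$$|G_\Lambda|\le C\vartheta|\delta|\sum_u2^{-|u|}(1+e+2u_+)_+^k\le C\vartheta|\delta|\,(1+e_+)^k\,2^{-e_-/2}.\tag{21}$$

Blocks of rank $\Lambda$ have level at most $\Lambda-\tau$. Orthogonality in $s$ and (13) therefore give

$$E(V_\Lambda^2\mid\delta,y)\le C\delta^2|v_\Lambda|^22^{\Lambda-\tau}L^{k-1}.$$

For $e\ge0$, multiply this by the bound on $P(\Omega_{\Lambda,e})$ from (18). For $e<0$, use instead $E(V_\Lambda^2\mid\delta)\le\delta^2|v_\Lambda|^2$. In both cases,

$$E(V_\Lambda^2I_{\Omega_{\Lambda,e}}\mid\delta)\le C\delta^2|v_\Lambda|^2L^{2k-2}2^{-e_+}(1+e_+)^{k-1}.\tag{22}$$

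For fixed $e$, the events $\Omega_{\Lambda,e}$ are disjoint. Minkowski's inequality in $e$, followed by (21) and (22), gives

$$\|\langle v,\zeta\rangle\|_{(2)}\le\sum_e\Big(\sum_\Lambda E\big[V_\Lambda^2G_\Lambda^2I_{\Omega_{\Lambda,e}}\big]\Big)^{1/2}\le C\vartheta L^{k-1}|v|.\qquad\square$$

## References

Beck, J. (1985), 'Lower Bounds on the Approximation of the Multivariate Empirical Process', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 70, 289–306.

Burke, M. (2010), 'Approximations for a Multivariate Hybrid Process with Applications to Change-point Detection', *Mathematical Methods of Statistics*, 19, 121–135.

Castelle, N. (2004), 'Improvement of Two Hungarian Bivariate Theorems', arXiv preprint.

Castelle, N., and Laurent-Bonvalot, F. (1998), 'Strong Approximations of Bivariate Uniform Empirical Processes', *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 34, 425–480.

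Cattaneo, M., Masini, R., and Underwood, W. (2026), 'Higher-order Yurinskii Coupling', arXiv:2611.41795.

Eldan, R., Mikulincer, D., and Zhai, A. (2020), 'The CLT in High Dimensions: Quantitative Bounds via Martingale Embedding', *Annals of Probability*, 48, 2494–2524.

Gelbrich, M. (1990), 'On a Formula for the $L^2$ Wasserstein Metric between Measures on Euclidean and Hilbert Spaces', *Mathematische Nachrichten*, 147, 185–203.

Halász, G. (1981), 'On Roth's Method in the Theory of Irregularities of Point Distributions', in *Recent Progress in Analytic Number Theory*, Vol. 2, London: Academic Press, 79–94.

Horváth, L., Kokoszka, P., and Steinebach, J. (2000), 'Approximations for Weighted Bootstrap Processes with an Application', *Statistics and Probability Letters*, 48, 59–70.

Komlós, J., Major, P., and Tusnády, G. (1975), 'An Approximation of Partial Sums of Independent RV's, and the Sample DF. I', *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 32, 111–131.

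Massart, P. (1989), 'Strong Approximation for Multivariate Empirical and Related Processes, via KMT Constructions', *Annals of Probability*, 17, 266–291.

Massart, P. (2000), 'About the Constants in Talagrand's Concentration Inequalities for Empirical Processes', *Annals of Probability*, 28, 863–884.

Mojirsheibani, M., and Pouliot, W. (2017), 'Weighted Bootstrapped Kernel Density Estimators in Two-sample Problems', *Journal of Nonparametric Statistics*, doi:10.1080/10485252.2016.1253842.

Rio, E. (1994), 'Local Invariance Principles and Their Application to Density Estimation', *Probability Theory and Related Fields*, 98, 21–45.

Roth, K. F. (1954), 'On Irregularities of Distribution', *Mathematika*, 1, 73–79.

Tusnády, G. (1977), 'A Remark on the Approximation of the Sample DF in the Multidimensional Case', *Periodica Mathematica Hungarica*, 8, 53–55.
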